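\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{array}
\usepackage{url}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Cp}{\mathbb{C}_{+}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}
\title{Exact Delay-Independent Stiffness Limits for Passive Virtual Proxies in Spring-Coupled Robot Dyads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much stiffness virtual proxies can add to two single-axis mass--damper robots that are linked by a delayed spring and must remain stable under every constant delay. For a direct spring between robots of mass $m$ and damping $b$, the known threshold is $b^2/(2m)$. We optimise over all passive linear time-invariant proxies, of any finite order, at a prescribed mean zero-delay drag $B$ per robot. For identical robots, the supremum of the stiffness felt between the handles is exactly $(B+\sqrt{B(B-b)})^2/(2m)$. Proxies that add no drag therefore gain nothing, and the gain over $B^2/(2m)$ never exceeds four. For $B>b$, a first-order lever proxy approaches the limit as the link stiffens, and it also tolerates bounded time-varying delays. When the controllers may cancel the robots' own damping, we obtain the exact limit for equal masses at every link stiffness, and for every pair of masses when the link stiffness is free. The latter limit equals $B^2(1/m_1+1/m_2)$ if and only if the larger mass is at most $(\pi+2)/(\pi-2)$ times the smaller.
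\end{abstract}

\begin{IEEEkeywords}
Dyadic interaction, time-delayed haptics, virtual proxy, passivity, fundamental limitations.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{emote} physical cooperation, such as that between a therapist and a patient, can be rendered by a virtual spring between two robots. The spring must be stiff enough to carry guidance, but a stiff spring is easily destabilised by network delay. Du et al.\ \cite{Du2025} quantified this conflict for mass--damper robots. Two robots of mass $m$ and damping $b$ are stable under all constant delays exactly when the stiffness is at most
\begin{equation}
k_m=\frac{b^2}{2m}.
\label{eq:km}
\end{equation}
In their trials, the only tested stiffness that helped the emulated novice was $4k_m$, and it did so only without delay. They also analysed an architecture in which a virtual mass--damper, or proxy, sits between one robot and the network.

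A proxy exists only in software, so its dynamics can be chosen freely. It could be any network of masses, springs, dampers and levers, and each robot could have its own. The method of \cite{Du2025} tests one such design at a time. It does not reveal whether a sufficiently elaborate proxy could raise \eqref{eq:km} without bound, or indeed at all.

This study answers that question for passive linear time-invariant proxies joined by a delayed spring. Since added damping raises \eqref{eq:km} trivially, we fix the drag that the operators feel in slow joint motion at zero delay. Theorem~\ref{th:identical} gives the exact stiffness limit for identical robots as a function of that drag. The limit is at most four times the direct threshold for robots of the same drag, and proxies with one state suffice to approach it.

We then allow the controllers to cancel the robots' damping, while each robot and its controller together remain passive. Theorem~\ref{th:link} gives the exact limit for equal masses at each stiffness of the delayed spring. Theorem~\ref{th:hetero} gives the exact limit for unequal masses when that stiffness is free, and shows that the formula changes at a mass ratio of about $4.5$. For the hardware of \cite{Du2025}, at its existing drag, the limit on the more restrictive axis is $142.6$\,N/m, compared with about $36$\,N/m for the direct spring.

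\section{Problem Formulation and Review of Stiffness Limits}
\subsection{Problem Statement}
\noindent We seek the largest static stiffness between the two handles that is compatible with a given drag and with stability under all constant delays. An exact answer needs an inequality that holds for proxies of every order, and a family of stable designs that approaches it. As in \cite{Du2025}, the operators' forces are exogenous inputs and each axis is treated separately.

\subsection{Limitations of Existing Results}
\noindent The threshold \eqref{eq:km} also appears as a rendezvous condition for delayed second-order agents \cite{Munz2008}, and the direct spring is retained in the later estimation study \cite{Du2026}. Scattering and wave methods \cite{Anderson1989,Niemeyer1991} tolerate every constant delay, but the stiffness they display falls as the delay grows \cite{Hirche2005}. Damping injection preserves the stiffness, using gains that depend on a bound on the delay \cite{Lee2006}. Virtual couplings and dynamic proxies are established tools \cite{Adams1999,Li2009,Nuno2018}, and these works analyse prescribed structures. Delay-independent synchronisation can also be obtained by exchanging combinations of position and velocity \cite{Chopra2008,Wang2018}. Such links lie outside the spring architecture, and Section~\ref{sec:damped} examines how a velocity term changes the limit. We know of no earlier bound on delay-independent stiffness that holds uniformly over the proxy dynamics.

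Our tools come from circuit theory. Bounding all passive networks attached to a fixed load is the programme of Bode and Fano \cite{Bode1945,Fano1950}. Lemma~\ref{lem:energy} applies positive-real interpolation \cite{Youla1967}, and Lemma~\ref{lem:real} is a synthesis in the manner of Darlington \cite{Darlington1939}. The lever of Section~\ref{sec:identical} is a mechanical counterpart of the constant-resistance T-coil \cite{Razavi2015}. The contribution here is the set of limits for the delayed dyad, with proofs that they are exact.

\subsection{Positive-Real Methodology}
\noindent Let $\Cp=\{s:\re s>0\}$. A scalar or matrix function is \emph{positive real} (PR) if it is analytic in $\Cp$, real for real $s$, and has positive semidefinite Hermitian part in $\Cp$. A non-zero scalar PR function has strictly positive real part in $\Cp$, and its reciprocal is PR. We use two classical results.

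First, every scalar PR function has the form \cite{Cauer1932}
\begin{equation}
F(s)=\alpha_\infty s+\frac{\alpha_0}{s}+\int_{(0,\infty)}\frac{s\,d\nu(\omega)}{s^2+\omega^2},
\label{eq:cauer}
\end{equation}
where $\nu$ is a non-negative measure, $\alpha_\infty=\lim_{\sigma\to\infty}F(\sigma)/\sigma\ge0$ and $\alpha_0=\lim_{\sigma\downarrow0}\sigma F(\sigma)\ge0$. Hence $F$ remains PR when either of the first two terms is removed. Also, $|\arg F(s)|\le|\arg s|$ for $F\not\equiv0$, since every term lies in that sector.

Second, if $\bP$ is a PR matrix, $s_1,s_2>0$, and $a_1,a_2$ are real vectors, then the Pick matrix
\begin{equation}
\Gamma_{pq}=\frac{a_p^{\top}\left[\bP(s_p)^{\top}+\bP(s_q)\right]a_q}{s_p+s_q},\qquad p,q\in\{1,2\},
\label{eq:pick}
\end{equation}
is positive semidefinite \cite{Youla1967}. Its quadratic form is twice the energy absorbed up to time zero under a combination of the inputs $a_pe^{s_pt}$.

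\subsection{System Modelling of Proxy-Mediated Dyads}
\noindent Robot $i\in\{1,2\}$ has mass $m_i>0$, damping $b_i\ge0$ and position $x_i$. It receives the operator's force $f_i$ and the actuator force $u_i$. Its proxy transmits a position $y_i$. The two transmitted positions are joined by a delayed spring of stiffness $k>0$, called the \emph{link}:
\begin{equation}
\begin{split}
m_i\ddot x_i+b_i\dot x_i&=f_i+u_i,\\
g_i(t)&=k\left[y_{3-i}(t-\delta_i)-y_i(t)\right].
\end{split}
\label{eq:model}
\end{equation}

\begin{definition}
A \emph{passive proxy} is a rational PR matrix $\bP_i(s)$, analytic at $s=0$, such that
\begin{equation}
\begin{bmatrix}-u_i\\ \dot y_i\end{bmatrix}=\bP_i(s)\begin{bmatrix}\dot x_i\\ g_i\end{bmatrix},\qquad
\bP_i(0)=\begin{bmatrix}\beta_i&-1\\1&0\end{bmatrix}.
\label{eq:proxy}
\end{equation}
Its \emph{drag} is $\beta_i\ge0$, and its \emph{compliance} is $c_i=(\bP_i)_{22}'(0)\ge0$. A robot together with its proxy is a \emph{site}.
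\end{definition}

The condition at $s=0$ says that, in steady motion, $y_i$ moves with $x_i$ and the robot receives the link force less the drag $\beta_i\dot x_i$. Reciprocity is not required, and the two proxies may differ. The direct spring is the case $y_i=x_i$, $u_i=g_i$. The proxy architecture of \cite{Du2025} has, in the notation used there, $\beta_1=b_p$, $c_1=1/k_1$ and $k=k_2$, with a direct connection at site 2.

At rest, $y_i=x_i+c_ig_i$, so $u_1=-u_2=K(x_2-x_1)$. This \emph{rendered stiffness} $K$ and the \emph{mean drag} $B$ are given by
\begin{equation}
\frac1K=\frac1k+c_1+c_2,\qquad B=\frac{B_1+B_2}{2},
\label{eq:KB}
\end{equation}
where $B_i=b_i+\beta_i$. We assume $B>0$. Moving both handles at a constant velocity $v$ requires
\begin{equation}
f_1+f_2=\left[2B+k(\delta_1+\delta_2)\right]v.
\label{eq:drag}
\end{equation}
Thus $B$ sets the drag at zero delay, and $k$ sets its growth with delay.

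With $f_i=0$, the admittance from $g_i$ to $\dot y_i$ is
\begin{equation}
Y_i=P_{22}-\frac{P_{12}P_{21}}{m_is+b_i+P_{11}},
\label{eq:Y}
\end{equation}
where $P_{pq}$ are the entries of $\bP_i$. It is PR because the site is passive. Its reciprocal $Z_i$ is analytic at the origin, with $Z_i(0)=B_i$. The characteristic equation is
\begin{equation}
R_1(s)R_2(s)=e^{-(\delta_1+\delta_2)s},\qquad R_i=1+\frac{sZ_i}{k}.
\label{eq:char}
\end{equation}

\begin{definition}
The dyad is \emph{delay-independent stable} if, for all constant $\delta_1,\delta_2\ge0$, the only root of \eqref{eq:char} with $\re s\ge0$ is a simple root at $s=0$. For given robots and given $B$ and $k$, let $K^*(k)$ be the supremum of $K$ over all pairs of passive proxies for which the dyad is delay-independent stable. Let $K^*=\sup_{k>0}K^*(k)$.
\end{definition}

The root at zero is the rigid-body mode. In every design below, each disconnected site is exponentially stable apart from its own translation, so \eqref{eq:char} conceals no unstable mode.

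A designer may also let the controller cancel the robot's damping, requiring only that $\bP_i+\operatorname{diag}(b_i,0)$ be PR. The site is then still passive. Absorbing $b_i$ into $\bP_i$ reduces this larger class to the case $b_i=0$, with $B$ and $K$ unchanged. Results stated for $b_i=0$ therefore apply to damped hardware when cancellation is allowed, and their upper bounds also apply when it is not.

\section{Analytical Derivation of Exact Stiffness Limits}
\subsection{Generalised Bound for Passive Proxies}
\noindent We compare two constraints on the positive real axis. Passivity bounds each $Y_i(\sigma)$ from above, whereas stability prevents either from being too small. The starting point is the usual zero-crossing test.

\begin{lemma}
\label{lem:cross}
The dyad is delay-independent stable if and only if $|R_1R_2(j\omega)|>1$ for all $\omega>0$, the value $\infty$ being allowed. In that case $|R_1R_2|>1$ in $\Cp$.
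\end{lemma}
\begin{proof}
If $|R_1R_2(j\omega)|=1$ for some $\omega>0$, then $j\omega$ solves \eqref{eq:char} for a suitable delay. Since $Y_i(s)/s$ has a finite non-negative limit at infinity, $R_i(\infty)\in(1,\infty]$. Stability therefore implies the inequality by continuity.

Conversely, assume the inequality. The function $R_i/s=1/s+Z_i/k$ is PR, so $R_i$ has no zero in $\Cp$. The maximum principle, applied to $1/(R_1R_2)$, gives $|R_1R_2|>1$ in $\Cp$. This excludes all roots with $\re s\ge0$ except $s=0$, which is simple because $2B/k+\delta_1+\delta_2>0$.
\end{proof}

\begin{lemma}
\label{lem:energy}
For every passive proxy and every $\sigma>0$,
\begin{equation}
Y_i(\sigma)\le\frac{1}{m_i\sigma+b_i}+c_i\sigma .
\label{eq:energy}
\end{equation}
\end{lemma}
\begin{proof}
Omit the index $i$. Put $\mu=m\sigma+b$ and $v=-P_{12}(\sigma)/(\mu+P_{11}(\sigma))$. In \eqref{eq:pick}, take $s_1=\sigma$, $a_1=(v,1)^\top$ and $a_2=(0,1)^\top$, and let $s_2\downarrow0$. We have $\bP(\sigma)a_1=(-\mu v,Y(\sigma))^\top$ and $\bP(0)a_2=(-1,0)^\top$. In the limit,
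\[
\Gamma_{11}=\frac{Y(\sigma)-\mu v^2}{\sigma},\quad
\Gamma_{12}=\frac{Y(\sigma)-v}{\sigma},\quad
\Gamma_{22}=c.
\]
The inequality $\Gamma_{11}-2\Gamma_{12}+\Gamma_{22}\ge0$ reads $Y(\sigma)\le2v-\mu v^2+c\sigma$. Finally, $2v-\mu v^2\le1/\mu$.
\end{proof}

To separate the two sites in the product $R_1R_2$, define
\begin{equation}
W_i(s)=\frac ks\log R_i(s)=\int_0^1\frac{d\xi}{Y_i(s)+\xi s/k},
\label{eq:W}
\end{equation}
with the principal logarithm, and put $W=W_1+W_2$.

\begin{lemma}
\label{lem:log}
Each $W_i$ is PR and satisfies, for $\sigma>0$,
\begin{equation}
\frac{1}{W_i(\sigma)}\le\frac{1}{m_i\sigma+b_i}+\Big(c_i+\frac1{2k}\Big)\sigma .
\label{eq:Wbound}
\end{equation}
If the dyad is delay-independent stable, then $Q=(2B-W)/s$ is PR. In particular, $W(\sigma)\le2B$.
\end{lemma}
\begin{proof}
The integrand in \eqref{eq:W} is PR. Jensen's inequality gives $1/W_i(\sigma)\le Y_i(\sigma)+\sigma/(2k)$, and Lemma~\ref{lem:energy} then gives \eqref{eq:Wbound}.

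Under stability, $\re(sW)=k\log|R_1R_2|>0$ in $\Cp$, so $sW$ is PR. Moreover, $W$ is analytic at zero with $W(0)=2B$. Applying \eqref{eq:cauer} to $sW$ yields
\[
W(s)=\alpha_\infty+\int\frac{d\nu(\omega)}{s^2+\omega^2},\qquad 2B=\alpha_\infty+\int\frac{d\nu(\omega)}{\omega^2}.
\]
Hence $Q(s)=\int s(s^2+\omega^2)^{-1}\omega^{-2}\,d\nu(\omega)$, which is PR.
\end{proof}

Add \eqref{eq:Wbound} over the two sites and use $1/W_1+1/W_2\ge4/W$. Every delay-independent stable dyad then satisfies
\begin{equation}
\frac2B\le\frac1{m_1\sigma+b_1}+\frac1{m_2\sigma+b_2}+\frac\sigma K\qquad\text{for all }\sigma>0.
\label{eq:master}
\end{equation}
The proxies enter this inequality only through $B$ and $K$.

\subsection{Explicit Limit for Identical Robots}
\label{sec:identical}
\begin{theorem}
\label{th:identical}
Let $m_1=m_2=m$, $b_1=b_2=b$ and $B\ge b$. Then
\begin{equation}
K^*=\frac{B^2}{2m}\,(1+\ell)^2,\qquad \ell=\sqrt{1-b/B}.
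\label{eq:identical}
\end{equation}
\end{theorem}
\begin{proof}
Inequality \eqref{eq:master} becomes
\[
\frac1B-\frac1{m\sigma+b}\le\frac{\sigma}{2K}.
\]
If $\ell=0$, divide by $\sigma$ and let $\sigma\downarrow0$ to obtain $K\le b^2/(2m)$. The direct spring with $k=k_m$ attains this value, since then $|R_i(j\omega)|^2=1+m^2\omega^4/k^2$.

If $\ell>0$, choose $\sigma=B\ell(1+\ell)/m$. Then $m\sigma+b=B(1+\ell)$, and the inequality gives $K\le B^2(1+\ell)^2/(2m)$.

For the converse, give each site the proxy
\begin{equation}
\begin{split}
\beta\dot p&=\kappa(x-p)-\ell g,\\
y&=x+\ell(x-p),\\
u&=g-\beta\dot p,
\end{split}
\label{eq:lever}
\end{equation}
where $\beta=B-b=B\ell^2$ and $\kappa=B^2\ell^2(1+\ell)^2/m$. It is passive, because
\[
-u\dot x+g\dot y=\frac{d}{dt}\Big[\frac\kappa2(x-p)^2\Big]+\beta\dot p^2 .
\]
It satisfies \eqref{eq:proxy} with drag $\beta$ and compliance
\[
c=\frac{\ell^2}{\kappa}=\frac{m}{B^2(1+\ell)^2}.
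\]
Put $T=m/(B(1+\ell))$ and $w=B(1+\ell)\dot x-\kappa(x-p)/\ell$. The first two lines of \eqref{eq:lever} give $B\dot y=g+w$. Using $b=B(1-\ell^2)$, we obtain
\begin{align*}
T\dot w&=f+g-b\dot x-\beta\dot p-B\ell(1+\ell)(\dot x-\dot p)\\
&=f+g-B\left[(1+\ell)\dot x-\ell\dot p\right]=f-w.
\end{align*}
Together with the definition of $w$, this turns the site into a cascade:
\begin{equation}
T\dot w=f-w,\quad B\dot y=g+w,\quad T\dot x=y-x+cw.
\label{eq:cascade}
\end{equation}
Thus $Y_i\equiv1/B$ and $R_i=1+Bs/k$. By Lemma~\ref{lem:cross}, the dyad is delay-independent stable for every $k$. As $k\to\infty$, its stiffness $K=(1/k+2c)^{-1}$ tends to \eqref{eq:identical}.
\end{proof}

In \eqref{eq:lever}, a massless damped point $p$ trails the handle on a spring. A conventional proxy transmits $p$, which lags the handle. Here a lever transmits a point on the opposite side, which leads the handle. For $b=0$, the transmitted point is the mirror image $2x-p$.

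The gain is not obtained by making the handles heavier. When they move identically at zero delay, $g=0$, and \eqref{eq:cascade} gives the impedance
\[
\frac{f}{\dot x}=\frac{B(1+Ts)^2}{1+Ts/(1+\ell)}.
\]
By the Cauchy--Schwarz inequality, its magnitude at $s=j\omega$ is at most $B|1+j(1+\ell)T\omega|=|B+jm\omega|$. The cascade also gives the following property, proved in Appendix~\ref{app:varying}.

\begin{proposition}
\label{pr:varying}
For identical robots with $B>b$ and the proxies \eqref{eq:lever}, let $k>0$ and let $\delta_1(t),\delta_2(t)\ge0$ be bounded and measurable. Then, in every unforced motion, $x_1$ and $x_2$ converge exponentially to a common constant.
\end{proposition}

\subsection{Effect of the Link Stiffness}
\noindent The lever approaches $K^*$ only as $k\to\infty$, and by \eqref{eq:drag} a stiff link increases the drag under delay. We therefore also solve the problem at fixed $k$. This requires a converse to Lemma~\ref{lem:energy}. For $b_i=0$, that lemma states that $c_i\ge C_{m_i}(Y_i)$, where
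\begin{equation}
C_m(Y)=\sup_{\sigma>0}\left[\frac{Y(\sigma)}{\sigma}-\frac1{m\sigma^2}\right].
\label{eq:C}
\end{equation}
Call a real rational function \emph{regular} if it is finite and has strictly positive real part on $\re s\ge0$, including infinity. The reciprocal of a regular function is regular.

\begin{lemma}
\label{lem:real}
Let $Y$ be regular, and consider a robot with mass $m$ and $b=0$. There is a proper, stable, passive proxy with drag $1/Y(0)$ and compliance $C_m(Y)$ for which the site admittance \eqref{eq:Y} equals $Y$.
\end{lemma}

Appendix~\ref{app:real} constructs this proxy explicitly.

\begin{theorem}
\label{th:link}
Let $m_1=m_2=m$ and $b_1=b_2=0$. Then
\begin{equation}
K^*(k)=
\begin{cases}
k,& k\le B^2/m,\\[1mm]
\dfrac{2B^2/m}{1+\left(B^2/(mk)\right)^2},& k>B^2/m.
\end{cases}
\label{eq:link}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:link}. The theorem splits the factor of four into two doublings. Up to $B^2/m$, proxies of arbitrarily small compliance stabilise the dyad, and the steady drag \eqref{eq:drag} is that of a direct spring $k$. Beyond $B^2/m$, the link must be stiffer than the spring that the operators feel, and this excess diverges as $K$ approaches $2B^2/m$.

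\subsection{Analytical Extension to Heterogeneous Robots}
\noindent For unequal masses, the designer must also divide the dissipation between the sites at each frequency. The answer involves the positive functions
\[
\phi_+(\theta)=\frac{\theta\tan\theta+\sin^2\theta}{\theta^2},\quad
\phi_-(\theta)=\frac{\theta\cot\theta-\cos^2\theta}{\theta^2}
\]
on $(0,\pi/2)$, and the constant $\gamma_0=(\pi+2)/(\pi-2)\approx4.50$.

\begin{theorem}
\label{th:hetero}
Let $m_1\ge m_2$ and $b_1=b_2=0$. If $m_1/m_2\le\gamma_0$, then
\begin{equation}
K^*=B^2\left(\frac1{m_1}+\frac1{m_2}\right).
\label{eq:mild}
\end{equation}
If $m_1/m_2>\gamma_0$, then the equations
\begin{equation}
\frac{\theta_1}{\sin\theta_1}=\frac{\theta_2}{\cos\theta_2},\qquad
\frac{\phi_+(\theta_2)}{\phi_-(\theta_1)}=\frac{m_1}{m_2}
\label{eq:angles}
\end{equation}
have a solution with $\theta_1,\theta_2\in(\pi/4,\pi/2)$, and for any such solution
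\begin{equation}
K^*=\frac{64B^2}{\pi^2m_1\,\phi_-(\theta_1)\left[\phi_+(\theta_1)+\phi_-(\theta_2)\right]}.
\label{eq:strong}
\end{equation}
This value is strictly smaller than the right-hand side of \eqref{eq:mild}, and it tends to $16B^2/m_1$ as $m_2\to0$.
\end{theorem}

The proof is in Appendix~\ref{app:hetero}. The designs that approach the limit assign more of the low-frequency dissipation to the heavy robot and more of the high-frequency dissipation to the light one. At the ratio $\gamma_0$ this separation becomes complete. Beyond it, \eqref{eq:master} is no longer sharp, and the upper bound requires a different test point $\sigma$ at each site.

\subsection{Analytical Extension to Damped Links}
\label{sec:damped}
\noindent The preceding limits concern a purely elastic link. Suppose that the link also has a delayed damper, so that $k$ in \eqref{eq:model} and \eqref{eq:char} is replaced by $k(1+\tau s)$ for a fixed $\tau>0$. The definitions \eqref{eq:KB} are unchanged.

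\begin{proposition}
\label{pr:damped}
Let $m_1=m_2=m$ and $b_1=b_2=0$, and restrict the proxies to be proper. For the damped link,
\begin{equation}
\frac1{K^*}=2\sup_{\sigma>0}\left[\frac{1}{B\sigma(1+\tau\sigma)}-\frac1{m\sigma^2}\right].
\label{eq:damped}
\end{equation}
In particular, $K^*$ is finite if and only if $\tau<m/B$.
\end{proposition}

The proof is in Appendix~\ref{app:damped}.

\section{Limits for Empirical Dyadic Robots}
\noindent Table~\ref{tab:limits} evaluates Theorems~\ref{th:identical} and~\ref{th:link} for the base parameters of the H-MAN robot identified in \cite{Du2025}. The entries are computed from the formulas, and no new experiment is reported. Because of the square root in \eqref{eq:identical}, the first increment of drag is especially effective. An increase of $10\%$ more than doubles the limit, whereas adding the same damping to both directly coupled robots raises \eqref{eq:km} by $21\%$.

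\begin{table}[!t]
\renewcommand{\arraystretch}{1.2}
\caption{Delay-Independent Stiffness Limits for\\ $m=0.8334$\,kg and $b=7.7257$\,Ns/m}
\label{tab:limits}
\centering
\begin{tabular}{l c c c}
\hline
Architecture & $B$ & $k$ (N/m) & Limit (N/m)\\
\hline
Direct spring \cite{Du2025} & $b$ & $K$ & 35.8\\
Passive proxies & $b$ & free & 35.8\\
Passive proxies & $1.1b$ & free & 73.4\\
Passive proxies & $4b/3$ & free & 143.2\\
Cancellation allowed & $b$ & 71.6 & 71.6\\
Cancellation allowed & $b$ & 143.2 & 114.6\\
Cancellation allowed & $b$ & free & 143.2\\
\hline
\end{tabular}
\end{table}

The two devices in \cite{Du2025} have mass ratios of $1.07$ on the x-axis and $1.26$ on the y-axis, so \eqref{eq:mild} applies. With cancellation allowed and the identified total damping unchanged, the limits are $142.6$\,N/m and $159.6$\,N/m, respectively. The stiffness of $142$\,N/m that helped the novice thus happens to lie just below the x-axis limit.

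\section{Discussion}
\noindent Du et al.\ \cite{Du2025} argued that stiff remote cooperation calls for active delay compensation. The results above locate the point at which passive proxies cease to suffice for delay-independent stability. For identical robots, raising the order of the proxies cannot improve on the lever once $k$ is free. To exceed the limits, a linear time-invariant design must accept more drag, restrict the delay, use a non-passive site, or change the link. Proposition~\ref{pr:damped} shows that a small amount of link damping leaves the limit finite.

The study has several limitations. The proxies are linear, time-invariant and confined to one axis, and sampling and sensor noise are neglected. The limits are suprema and need not be attained. Approaching them may require a stiff link or, in Theorems~\ref{th:link} and~\ref{th:hetero}, a proxy of high order. A delayed spring is not passive, so stability of the unforced dyad does not guarantee stability under every human grasp. We do not determine the exact limit for unequal masses at fixed $k$. Nor do we determine it at fixed $k$, or for unequal robots, when $b_i>0$ and cancellation is forbidden. Inequality \eqref{eq:master} remains valid in all of these cases.

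\section{Conclusion}
\noindent For identical mass--damper robots joined by a delayed spring, passive linear proxies of mean drag $B$ can improve on the threshold $B^2/(2m)$ by the factor $(1+\sqrt{1-b/B})^2$ and no more. When damping cancellation is allowed, the same method gives the exact dependence on the link stiffness for equal masses, and on the mass ratio for a free link stiffness. These limits allow a designer to rule out a stiffness target from the identified robot parameters before choosing a proxy.

\begin{thebibliography}{20}
\bibitem{Du2025} M. Du, S. R. Kulkarni, S. Kager, E. Kayacan, and D. Campolo, ``Stability boundaries and motor performance in delayed robot-mediated dyadic interactions,'' arXiv:2510.14511, 2025.
\bibitem{Munz2008} U. M\"unz, A. Papachristodoulou, and F. Allg\"ower, ``Delay-dependent rendezvous and flocking of large scale multi-agent systems with communication delays,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2008.
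\bibitem{Du2026} M. Du, S. R. Kulkarni, B. Noronha, and D. Campolo, ``Delay-compensated stiffness estimation for robot-mediated dyadic interaction,'' arXiv:2601.17812, 2026.
\bibitem{Anderson1989} R. J. Anderson and M. W. Spong, ``Bilateral control of teleoperators with time delay,'' \emph{IEEE Trans. Autom. Control}, vol. 34, 1989.
\bibitem{Niemeyer1991} G. Niemeyer and J.-J. E. Slotine, ``Stable adaptive teleoperation,'' \emph{IEEE J. Ocean. Eng.}, vol. 16, 1991.
\bibitem{Hirche2005} S. Hirche, A. Bauer, and M. Buss, ``Transparency of haptic telepresence systems with constant time delay,'' in \emph{Proc. IEEE Conf. Control Applications}, 2005.
\bibitem{Lee2006} D. Lee and M. W. Spong, ``Passive bilateral teleoperation with constant time delay,'' \emph{IEEE Trans. Robot.}, vol. 22, 2006.
\bibitem{Adams1999} R. J. Adams and B. Hannaford, ``Stable haptic interaction with virtual environments,'' \emph{IEEE Trans. Robot. Autom.}, vol. 15, 1999.
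\bibitem{Li2009} Z. Li and D. Constantinescu, ``Remote dynamic proxies for wave-based peer-to-peer haptic interaction,'' in \emph{Proc. World Haptics}, 2009.
\bibitem{Nuno2018} E. Nu\~no, M. Arteaga-P\'erez, and G. Espinosa-P\'erez, ``Control of bilateral teleoperators with time delays using only position measurements,'' \emph{Int. J. Robust Nonlinear Control}, vol. 28, 2018.
\bibitem{Chopra2008} N. Chopra, M. W. Spong, and R. Lozano, ``Synchronization of bilateral teleoperators with time delay,'' \emph{Automatica}, vol. 44, 2008.
\bibitem{Wang2018} H. Wang, ``Towards manipulability of interactive Lagrangian systems,'' arXiv:1806.06723, 2018.
\bibitem{Bode1945} H. W. Bode, \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.
\bibitem{Fano1950} R. M. Fano, ``Theoretical limitations on the broadband matching of arbitrary impedances,'' \emph{J. Franklin Inst.}, vol. 249, 1950.
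\bibitem{Youla1967} D. C. Youla and M. Saito, ``Interpolation with positive-real functions,'' \emph{J. Franklin Inst.}, vol. 284, 1967.
\bibitem{Darlington1939} S. Darlington, ``Synthesis of reactance 4-poles which produce prescribed insertion loss characteristics,'' \emph{J. Math. and Phys.}, vol. 18, 1939.
\bibitem{Razavi2015} B. Razavi, ``The bridged T-coil,'' \emph{IEEE Solid-State Circuits Mag.}, vol. 7, 2015.
\bibitem{Cauer1932} W. Cauer, ``The Poisson integral for functions with positive real part,'' \emph{Bull. Amer. Math. Soc.}, vol. 38, 1932.
\bibitem{Moreau2004} L. Moreau, ``Stability of continuous-time distributed consensus algorithms,'' arXiv:math/0409010, 2004.
\bibitem{Proskurnikov2020} A. V. Proskurnikov and G. Calafiore, ``New results on delay robustness of consensus algorithms,'' arXiv:2009.02714, 2020.
\end{thebibliography}

\appendices
\section{Realisation of a Prescribed Site Admittance}
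\label{app:real}
\noindent We first record three properties of \eqref{eq:C}.

\emph{(C1)} Let $Y=1/Z$ be PR. The bracket in \eqref{eq:C} is stationary at $\sigma$ exactly when
\begin{equation}
\frac1m=\frac\sigma2\left[Y(\sigma)-\sigma Y'(\sigma)\right]
=\frac{\sigma\left[Z(\sigma)+\sigma Z'(\sigma)\right]}{2Z(\sigma)^2}.
\label{eq:stationary}
\end{equation}
Every such point is a global maximiser. Indeed, with $\xi=\sigma^{-2}$, \eqref{eq:cauer} expresses the bracket as
\[
\alpha_\infty+\Big(\alpha_0-\frac1m\Big)\xi+\int\frac{\xi\,d\nu(\omega)}{1+\omega^2\xi},
\]
which is concave in $\xi$. If $\nu\ne0$, the concavity is strict and the maximiser is unique.

\emph{(C2)} If $0\le Y^{(n)}\le M$ on $(0,\infty)$ and $Y^{(n)}\to Y$ locally uniformly there, then $C_m(Y^{(n)})\to C_m(Y)$. Each bracket is negative for $\sigma<1/(mM)$, is at most $M/\sigma$, and tends to zero at infinity. Up to an arbitrarily small error, all the suprema can therefore be taken over one compact interval.

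\emph{(C3)} The map $Z\mapsto C_m(1/Z)$ is convex on functions that are positive on $(0,\infty)$, since it is a supremum of convex maps. For the constant $Z=B$, its value is $m/(4B^2)$.

\begin{proof}[Proof of Lemma~\ref{lem:real}]
For regular $Y$, the bracket in \eqref{eq:C} tends to $-\infty$ at zero and tends to zero from above at infinity. It therefore has a maximiser $\sigma$, which satisfies \eqref{eq:stationary}. Define
\[
h(s)=\frac{\sigma^2}{\sigma^2-s^2},\qquad
(\mathcal TF)(s)=h(s)\Big[F(s)-\frac s\sigma F(\sigma)\Big].
\]
If $F$ is real rational, proper and stable, then so is $\mathcal TF$, because the pole at $\sigma$ cancels. Direct evaluation gives
\begin{align*}
(\mathcal TF)(0)&=F(0),\\
(\mathcal TF)'(0)&=F'(0)-F(\sigma)/\sigma,\\
(\mathcal TF)(\sigma)&=\left[F(\sigma)-\sigma F'(\sigma)\right]/2,\\
\lim_{s\to\infty}s\,(\mathcal TF)(s)&=\sigma F(\sigma),\\
\re(\mathcal TF)(j\omega)&=h(j\omega)\re F(j\omega).
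\end{align*}
Put $N=\mathcal TY$ and $X=\mathcal TN$. By \eqref{eq:stationary}, $N(\sigma)=1/(m\sigma)$, so $X=1/(ms)+O(s^{-2})$ at infinity. We require the site to obey
\begin{equation}
\begin{bmatrix}\dot x\\ \dot y\end{bmatrix}=
\begin{bmatrix}X&N\\N&Y\end{bmatrix}\begin{bmatrix}f\\ g\end{bmatrix}.
\label{eq:site}
\end{equation}
On the imaginary axis, the Hermitian part of this matrix is $(\re Y)\,(h,1)^\top(h,1)$, which is positive semidefinite. In particular, $\re X(j\omega)>0$ for all finite $\omega$. Thus $X$ is PR and has no zero in $\re s\ge0$.

Solving \eqref{eq:site} for $f$ and $\dot y$, and using $-u=f-m\ddot x$, gives
\[
\bP=\begin{bmatrix}1/X-ms&-N/X\\ N/X&Y-N^2/X\end{bmatrix}.
\]
This matrix is stable and proper. On the imaginary axis the mass absorbs no mean power, so $\bP$ absorbs the same non-negative mean power as \eqref{eq:site}. Hence $\bP$ is PR.

Since $X(0)=N(0)=Y(0)$, condition \eqref{eq:proxy} holds with $\beta=1/Y(0)$. The compliance is
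\[
Y'(0)-2N'(0)+X'(0)=\frac{Y(\sigma)-N(\sigma)}{\sigma}=C_m(Y).
\]
Substitution in \eqref{eq:Y} returns $Y$. Finally, with a minimal realisation of $\bP$, every mode of the site other than translation is a pole of $\bP$ or a zero of $ms+P_{11}=1/X$. All of these lie in the open left half-plane.
\end{proof}

\section{Analytical Proof for a Fixed Link Stiffness}
\label{app:link}
\begin{proof}[Proof of Theorem~\ref{th:link}]
Define, with the principal square root,
\[
Y_*(s)=\sqrt{\frac1{B^2}+\frac{s^2}{4k^2}}-\frac{s}{2k}.
\]
This is the admittance of a semi-infinite chain of masses $B^2/k$ and springs $k$. Put $r=B^2/(mk)$. The substitution $q=\sqrt{1+4k^2/(B\sigma)^2}$ gives
\begin{equation}
\frac1k+2C_m(Y_*)=\frac1k\sup_{q>1}\Big[q-\frac r2(q^2-1)\Big].
\label{eq:value}
\end{equation}
The supremum is $1$ for $r\ge1$ and $(1+r^2)/(2r)$ for $r<1$. Thus \eqref{eq:value} is the reciprocal of the right-hand side of \eqref{eq:link}.

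1) \emph{Upper bound.} Consider a delay-independent stable dyad, and let $R=s\sqrt{R_1/s}\sqrt{R_2/s}$. The function $R/s$ is a geometric mean of PR functions, so it is PR. Near zero, $R=1+Bs/k+O(s^2)$. Removing the pole of $R/s$ at zero shows that $(R-1)/s$ is PR and non-zero. Hence
\[
V=\frac{s}{2k}+\frac{s}{k(R-1)}=\frac{s}{2k}\,\frac{R+1}{R-1}
\]
is PR, with $V(0)=1/B$ and $V(\sigma)\ge\sigma/(2k)$. By Lemma~\ref{lem:cross}, $|R|>1$ in $\Cp$, so $V/s$ is also PR.

For $0\le\arg s<\pi/2$, the sector property of $V$ and $V/s$ gives $0\le\arg V\le\arg s$. Therefore $|\arg(V^2/s)|\le\arg s$, and by conjugate symmetry $V^2/s$ is PR. Its representation \eqref{eq:cauer} has $\alpha_0=1/B^2$ and $\alpha_\infty\ge1/(4k^2)$. Consequently $V(\sigma)^2\ge1/B^2+\sigma^2/(4k^2)$, which means that
\[
\frac{\sigma}{k(R(\sigma)-1)}\ge Y_*(\sigma).
\]

Let $\bar Y=(Y_1(\sigma)+Y_2(\sigma))/2$. Convexity of $y\mapsto\log(1+\sigma/(ky))$ gives $R(\sigma)\ge1+\sigma/(k\bar Y)$. With Lemma~\ref{lem:energy}, we obtain
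\[
Y_*(\sigma)\le\bar Y\le\frac1{m\sigma}+\frac{c_1+c_2}{2}\,\sigma .
\]
Thus $c_1+c_2\ge2C_m(Y_*)$, and $1/K$ is at least \eqref{eq:value}.

2) \emph{Construction.} The function $Y_*$ extends continuously to the closed right half-plane, is analytic at zero, and vanishes at infinity. For $\omega\ge0$,
\[
\re Y_*(j\omega)\ge0,\qquad \im Y_*(j\omega)\ge-\frac{\omega}{2k}.
\]
In the variable $z=(1-s)/(1+s)$, the function $(1+s)(1/B-Y_*)/s$ is analytic in the unit disc and continuous on its closure. The Fej\'er means of its Taylor series are real polynomials in $z$, and they converge uniformly. Fix $\varepsilon\in(0,1)$, and choose one such polynomial $\Pi$ with error $\eta<\varepsilon\min\{1/B,1/(2k)\}$. Set
\[
Y=\frac1B-(1-\varepsilon)\frac{s\,\Pi}{1+s}
=\frac\varepsilon B+(1-\varepsilon)Y_*+E,
\]
where $|E(s)|\le\eta\min\{1,|s|\}$ for $\re s\ge0$. Then $Y$ is regular, $Y(0)=1/B$, and $\im Y(j\omega)>-\omega/(2k)$ for $\omega>0$. The last inequality is equivalent to $|1+j\omega/(kY(j\omega))|>1$.

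Realise $Y$ at both sites by Lemma~\ref{lem:real}. By Lemma~\ref{lem:cross}, the dyad is delay-independent stable, and it has $1/K=1/k+2C_m(Y)$. As $\varepsilon\to0$, $Y\to Y_*$ uniformly, so $1/K$ tends to \eqref{eq:value} by (C2).
\end{proof}

\section{Analytical Proof for Heterogeneous Robots}
\label{app:hetero}
\noindent Throughout this appendix, $b_1=b_2=0$. The first lemma supplies the designs.

\begin{lemma}
\label{lem:pair}
If $Z_1^\circ$ and $Z_2^\circ$ are non-zero PR functions with $Z_1^\circ+Z_2^\circ\equiv2B$, then
\[
1/K^*\le C_{m_1}(1/Z_1^\circ)+C_{m_2}(1/Z_2^\circ).
\]
\end{lemma}
\begin{proof}
Assume that the right-hand side is finite. We make three modifications, each of which increases it by an arbitrarily small amount.

First, replace $Z_i^\circ$ by $(1-\varepsilon)Z_i^\circ+\varepsilon B$, and use (C3). Both real parts are now at least $\varepsilon B$.

Second, replace both functions by Fej\'er means, of the same high order, of their Taylor series in $z=(1-s)/(1+s)$. A Fej\'er mean is an average of rotations of the function. The real parts therefore remain at least $\varepsilon B$, and the sum remains $2B$. The means are regular and converge locally uniformly, so (C2) applies to their reciprocals.

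Third, subtract $\eta s/(1+s)$ from the first function, where $0<\eta<\varepsilon B/2$ is small, and use (C2) again.

The resulting functions $Z_1,Z_2$ are regular, with $Z_1(0)+Z_2(0)=2B$ and
\[
\im(Z_1+Z_2)(j\omega)=-\frac{\eta\omega}{1+\omega^2}.
\]
Each $\im Z_i(j\omega)$ is an odd rational function of $\omega$ that has no real pole and vanishes at infinity. Hence $|\im Z_i(j\omega)|\le L\omega/(1+\omega^2)$ for some $L$ and all $\omega>0$.

Put $\psi=\omega^2/(k(1+\omega^2))$, so that $0<\psi<1/k$. Since $\re R_i(j\omega)=1-(\omega/k)\im Z_i(j\omega)$,
\[
|R_1R_2|\ge\re R_1\,\re R_2\ge1+\eta\psi-L^2\psi^2>1
\]
whenever $k\ge L^2/\eta$. Realise $1/Z_i$ by Lemma~\ref{lem:real}, apply Lemma~\ref{lem:cross}, and let $k\to\infty$.
\end{proof}

For $\Omega>0$ and $0\le\lambda\le1$, we use the pair
\begin{equation}
Z_1^\circ=B+\lambda B\Big(1-\frac4\pi\arctan\frac s\Omega\Big),\quad Z_2^\circ=2B-Z_1^\circ .
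\label{eq:pair}
\end{equation}
Both functions are PR, because $0<\re\arctan(s/\Omega)<\pi/2$ in $\Cp$. For $\lambda=1$, they are
\begin{equation}
Z_1^\circ=\frac{4B}{\pi}\arctan\frac\Omega s,\qquad Z_2^\circ=\frac{4B}{\pi}\arctan\frac s\Omega .
\label{eq:split}
\end{equation}
The next lemma shows that this last pair is extremal.

\begin{lemma}
\label{lem:two}
Let the dyad be delay-independent stable, let $0<\sigma_1\le\sigma_2$, and let $Z_i^\circ$ be given by \eqref{eq:split}. Then
\begin{equation}
\sum_{i=1}^2\frac{\sigma_i^2+\Omega^2}{\sigma_i}\left[W_i(\sigma_i)-Z_i^\circ(\sigma_i)\right]\le0 .
\label{eq:two}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:W}, $W_i$ extends to the imaginary axis apart from finitely many logarithmic singularities, and it is $O(\log|s|/|s|)$ at infinity. Small indentations around those singularities contribute nothing to contour integrals. With $\rho_i(\omega)=\re W_i(j\omega)\ge0$, Cauchy's formula gives
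\begin{equation}
W_i(\sigma)=\frac2\pi\int_0^\infty\frac{\sigma\rho_i(\omega)}{\sigma^2+\omega^2}\,d\omega .
\label{eq:poisson}
\end{equation}

Let $\rho=\rho_1+\rho_2$. The PR function $Q$ of Lemma~\ref{lem:log} is $O(1/|s|)$ at infinity and satisfies $2B-\rho(\omega)=-\omega\im Q(j\omega)$. Integrate $Q(s)/s$ around the region $|s|>a$, $0<\arg s<\pi/2$, and take imaginary parts. For every $a>0$,
\begin{equation}
\int_a^\infty\frac{2B-\rho(\omega)}{\omega^2}\,d\omega=\int_0^{\pi/2}\re Q(ae^{j\theta})\,d\theta\ge0 .
\label{eq:tail}
\end{equation}

Define $\chi_i(\omega)=(\sigma_i^2+\Omega^2)/(\sigma_i^2+\omega^2)$ and $\chi=\max\{\chi_1,\chi_2\}$. Then $\chi=\chi_1$ on $[0,\Omega]$ and $\chi=\chi_2$ on $[\Omega,\infty)$. The function $a^2\chi(a)$ is continuous, increasing and zero at $a=0$. Integrating \eqref{eq:tail} against $d(a^2\chi(a))$, with Tonelli's theorem applied to the terms $2B$ and $\rho$ separately, gives
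\[
\int_0^\infty\chi\rho\,d\omega\le2B\int_0^\infty\chi\,d\omega .
\]
It now follows from \eqref{eq:poisson} that
\begin{align*}
\sum_i\frac{\sigma_i^2+\Omega^2}{\sigma_i}W_i(\sigma_i)
&=\frac2\pi\int_0^\infty(\chi_1\rho_1+\chi_2\rho_2)\,d\omega\\
&\le\frac{4B}\pi\Big[\int_0^\Omega\!\chi_1\,d\omega+\int_\Omega^\infty\!\chi_2\,d\omega\Big].
\end{align*}
The last expression equals $\sum_i(\sigma_i^2+\Omega^2)Z_i^\circ(\sigma_i)/\sigma_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hetero}]
Put $\sigma_0=B(1/m_1+1/m_2)$.

1) \emph{The case $m_1/m_2\le\gamma_0$.} Evaluating \eqref{eq:master} at $\sigma_0$ gives $K^*\le B\sigma_0$. In \eqref{eq:pair}, choose
\[
\Omega=\sigma_0,\qquad \lambda=\frac\pi2\,\frac{m_1-m_2}{m_1+m_2}.
\]
The assumption on the masses is equivalent to $\lambda\le1$. At $\sigma=\sigma_0$, both $Z_i^\circ$ equal $B$, and $\sigma\,dZ_i^\circ/d\sigma=(-1)^i\,2\lambda B/\pi$. Thus \eqref{eq:stationary} holds at $\sigma_0$ for both robots. By (C1),
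\[
\sum_iC_{m_i}(1/Z_i^\circ)=\frac2{B\sigma_0}-\frac{1/m_1+1/m_2}{\sigma_0^2}=\frac1{B\sigma_0}.
\]
Lemma~\ref{lem:pair} proves \eqref{eq:mild}.

2) \emph{Existence of the angles.} Now let $m_1/m_2>\gamma_0$. Both $\theta/\sin\theta$ and $\theta/\cos\theta$ are strictly increasing on $(0,\pi/2)$, they agree at $\pi/4$, and only the latter is unbounded. The first equation of \eqref{eq:angles} therefore defines $\theta_2$ as a continuous increasing function of $\theta_1\in[\pi/4,\pi/2)$. This function starts at $\pi/4$ and stays bounded away from $\pi/2$. The ratio $\phi_+(\theta_2)/\phi_-(\theta_1)$ equals $\gamma_0$ at $\theta_1=\pi/4$ and diverges as $\theta_1\to\pi/2$. A solution exists by continuity.

3) \emph{Construction.} Given any solution, use \eqref{eq:split} with
\[
\Omega=\frac{8B}{\pi m_1\phi_-(\theta_1)},\quad \sigma_1=\Omega\cot\theta_1,\quad \sigma_2=\Omega\tan\theta_2 .
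\]
Then $\sigma_1<\Omega<\sigma_2$. At $\sigma=\sigma_i$,
\[
Z_i^\circ=\frac{4B}\pi\theta_i,\qquad
\sigma\frac{dZ_i^\circ}{d\sigma}=(-1)^i\frac{4B}\pi\sin\theta_i\cos\theta_i .
\]
The right-hand side of \eqref{eq:stationary} is $\pi\Omega\phi_-(\theta_1)/(8B)=1/m_1$ for $i=1$, and $\pi\Omega\phi_+(\theta_2)/(8B)=1/m_2$ for $i=2$. By (C1), $\sigma_i$ is the maximiser in $C_{m_i}(1/Z_i^\circ)$. The sum $J$ of these two suprema is therefore
\begin{align*}
J&=\sum_i\Big[\frac1{\sigma_iZ_i^\circ(\sigma_i)}-\frac1{m_i\sigma_i^2}\Big]\\
&=\frac{\pi}{8B\Omega}\left[\phi_+(\theta_1)+\phi_-(\theta_2)\right].
\end{align*}
This is the reciprocal of the right-hand side of \eqref{eq:strong}, and Lemma~\ref{lem:pair} gives $1/K^*\le J$.

4) \emph{Upper bound.} Consider any delay-independent stable dyad. Apply \eqref{eq:Wbound} at $\sigma_i$, and bound $1/W_i(\sigma_i)$ from below by the tangent to the reciprocal function at $Z_i^\circ(\sigma_i)$. This gives
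\begin{align*}
\frac1K&\ge\sum_i\Big[\frac1{\sigma_iW_i(\sigma_i)}-\frac1{m_i\sigma_i^2}\Big]\\
&\ge J-\sum_i\frac{W_i(\sigma_i)-Z_i^\circ(\sigma_i)}{\sigma_iZ_i^\circ(\sigma_i)^2}.
\end{align*}
The first equation of \eqref{eq:angles} says that $(\sigma_i^2+\Omega^2)Z_i^\circ(\sigma_i)^2$ has the same value for $i=1$ and $i=2$. The last sum is therefore a positive multiple of the sum in \eqref{eq:two}, so it is non-positive. Hence $1/K\ge J$, which proves \eqref{eq:strong}.

5) \emph{Strictness and the limit.} Neither $1/Z_i^\circ$ is rational, so the maximisers $\sigma_i$ are unique by (C1). Since $\sigma_1\ne\sigma_2$, they cannot both equal $\sigma_0$. Thus
\[
J>\sum_i\Big[\frac1{\sigma_0Z_i^\circ(\sigma_0)}-\frac1{m_i\sigma_0^2}\Big]\ge\frac1{B\sigma_0},
\]
where the last step uses $1/Z_1^\circ+1/Z_2^\circ\ge2/B$. Finally, $m_2\to0$ forces $\theta_1\to\pi/2$. Then $\phi_-(\theta_1)\phi_+(\theta_1)\to4/\pi^2$ and $\phi_-(\theta_1)\phi_-(\theta_2)\to0$, so $K^*\to16B^2/m_1$.
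\end{proof}

\section{Analytical Proof for Time-Varying Delays}
\label{app:varying}
\begin{proof}[Proof of Proposition~\ref{pr:varying}]
With $f_i=0$, \eqref{eq:cascade} shows that $w_i$ decays exponentially and that
\[
\dot y_i(t)=a\left[y_{3-i}(t-\delta_i(t))-y_i(t)\right]+w_i(t)/B,
\]
where $a=k/B$. This is a first-order consensus system, whose tolerance of delay is well known \cite{Moreau2004,Proskurnikov2020}. We include the short argument.

Choose $D>0$ with $\delta_i\le D$, and first let $w_i=0$. Let $I(t)$ be the smallest closed interval containing the values of $y_1$ and $y_2$ on $[t-D,t]$. Each $y_i$ moves towards a point of $I(t)$, so these intervals are nested. If $I(t_0)$ is not a single point, an affine change of coordinate gives $I(t_0)=[0,1]$ and $y_1(t_0)\ge1/2$.

Since $\dot y_1\ge-ay_1$, we have $y_1\ge\eta:=e^{-3aD}/2$ on $[t_0,t_0+3D]$. Hence $\dot y_2\ge a(\eta-y_2)$ on $[t_0+D,t_0+3D]$. Both positions are therefore at least $\eta(1-e^{-aD})$ on $[t_0+2D,t_0+3D]$. The length $|I(t)|$ thus contracts by a fixed factor in each period $3D$.

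Because $|g_i(t)|\le k|I(t)|$, the link forces decay exponentially, uniformly in the starting time and for every bounded history. By variation of constants, they still decay exponentially when the inputs $w_i$ are restored. So does $\dot y_i=(g_i+w_i)/B$. The $y_i$ therefore converge exponentially, and their limits agree because $g_i\to0$. The last equation of \eqref{eq:cascade} gives the same conclusion for the $x_i$.
\end{proof}

\section{Analytical Proof for Damped Links}
\label{app:damped}
\begin{proof}[Proof of Proposition~\ref{pr:damped}]
Let $\zeta=s/(1+\tau s)$, which is PR. Now $R_i=1+\zeta/(kY_i)$. A proper proxy gives a proper $Y_i$, so $R_i(\infty)\in(1,\infty]$. Also, $R_i/\zeta$ is PR. The proof of Lemma~\ref{lem:cross} therefore still applies.

Define $W_i=\int_0^1(Y_i+\xi\zeta/k)^{-1}d\xi=(k/\zeta)\log R_i$. Inequality \eqref{eq:Wbound} remains valid because $\zeta(\sigma)\le\sigma$. Under stability, $\zeta W$ is PR, vanishes at zero and has derivative $2B$ there. By \eqref{eq:cauer}, $\zeta(\sigma)W(\sigma)\le2B\sigma$. Adding \eqref{eq:Wbound} over the sites gives
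\[
\frac{2}{B(1+\tau\sigma)}\le\frac2{m\sigma}+\frac\sigma K .
\]
Thus $1/K$ is at least the right-hand side of \eqref{eq:damped}.

Conversely, realise the regular admittance $Y=(1+\varepsilon s)/(B(1+\tau s))$ at both sites by Lemma~\ref{lem:real}. Then $R_i=1+Bs/(k(1+\varepsilon s))$, so $\re R_i(j\omega)>1$ for all $\omega>0$ and all $k$. Letting $k\to\infty$ and $\varepsilon\downarrow0$ proves \eqref{eq:damped} by (C2).

The supremum in \eqref{eq:damped} is non-negative. It is positive exactly when $m\sigma>B(1+\tau\sigma)$ for some $\sigma>0$, that is, when $\tau<m/B$.
\end{proof}
\end{document}
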